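# Dyad-by-Dyad Error Bounds for Variational Inference of Dynamic Latent Space Models Using Bayesian P-Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time latent space models describe a dynamic network by attaching a smooth trajectory to each node. Available guarantees for their variational estimators control an error averaged over the whole network. Under the Bayesian P-spline prior, the known rate for Lipschitz trajectories with $n$ nodes and $M$ snapshots is $(nM)^{-2/5}$. We prove a bound that holds for all dyads simultaneously and depends only on the smoothness of a dyad's two nodes and on a network average. Under identifiability and sampling conditions, the worst dyad is estimated at the minimax rate. This rate is $(nM)^{-2/3}$ for Lipschitz trajectories and $(nM)^{-2s/(2s+1)}$ for unknown smoothness $s$ up to the order of the random walk. The prior is not truncated, and the result covers the Pólya-gamma objective that is optimized in practice. Without these conditions, we bound a capped average loss, even when the latent dimension is greatly overspecified. An example shows that the cap cannot be removed in general.

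## 1 Introduction

Many networks are recorded repeatedly, and the questions asked of them often concern particular actors. An analyst of international relations, for instance, wants to know how the risk of conflict between two given countries has changed. Latent space models (LSMs) answer such questions by assigning node $i$ a trajectory $u_i(t)\in\mathbb R^d$, whose inner products with the other trajectories determine the log-odds of its edges (Durante and Dunson, 2014). We consider $n$ nodes observed at $M$ times and write $N=nM$.

Theory for these models has developed quickly. Loyal (2024) introduced a P-spline prior for continuous-time LSMs and a fast variational algorithm. For $L$-Lipschitz trajectories, Theorem 1 of that paper bounds the mean squared error of the log-odds by $\max\{(L/N)^{2/5},\log N/N\}$. In discrete time, Zhao et al. (2024) obtained the faster rate $(L/N)^{2/3}+\log N/N$, in our notation, and a nearly matching lower bound. For binary edges, their squared-error bound requires a prior restricted to a bounded set. Loyal (2025) analyzed a Gibbs posterior for dynamic random dot product graphs, with a rate governed by the most variable node. MacDonald et al. (2022) studied a frequentist spline estimator, and Bach and Klein (2021) studied Bayesian penalized splines in regression.

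These dynamic network bounds all average over nodes, so they allow a small group of nodes to be estimated very badly. Bounds that hold for every node are known for eigenvectors (Abbe et al., 2020) and for constrained maximum likelihood in static LSMs (Li et al., 2023; Tian et al., 2026). We know of none for a hierarchical Bayesian or variational estimator of smooth trajectories. Moreover, as Loyal (2024) points out, the theorem in that paper does not cover the augmented objective that the algorithm optimizes.

Our main contribution is a simultaneous bound for all dyads. Let $k_i/N$ be the nonparametric rate associated with the smoothness of node $i$, and let $\bar k/N$ be the network average of these rates. Theorem 1 shows that, with high probability, every dyad $(i,j)$ has squared error at most a constant times
$$(k_i+k_j+\bar k)/N.$$
For Lipschitz trajectories, this replaces the average over dyads by the maximum and the exponent $2/5$ by $2/3$. The theorem requires identifiability, regularly spaced observations, a balance between $n$ and $M$, and a small change to the hyperprior when $d\ge2$.

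Three further results complete the picture. Theorem 2 bounds a capped average loss without any of these requirements. Theorem 3 gives minimax lower bounds. Proposition 1 shows that the uncapped bound of Loyal (2024) can fail under its stated assumptions, so that either a cap or a further assumption is needed.

Our exponential inequality is the usual one for fractional posteriors (Bhattacharya et al., 2019; Alquier and Ridgway, 2020; Yang et al., 2020). We borrow from Zhao et al. (2024) the device of confining variance parameters to narrow windows. The new part of the argument passes from the average to individual nodes. We first show that the fitted trajectories follow a random but smooth rotation of the true ones. We then replace all badly fitted nodes at once by trajectories that follow this rotation, and show that doing so would improve the objective.

Sections 2 and 3 describe the model and the prior. Section 4 defines the estimator and states the results, and Section 5 discusses their limits. The proofs are in the supplementary material.

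## 2 The Model and Its Spline Approximation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, $\mathcal O_d$ for the orthogonal group, and $a\wedge b=\min(a,b)$. The relation $a\lesssim b$ means $a\le Cb$. Constants may depend on the quantities $B,d_0,p,r,\alpha$ introduced below, on the spline degree, and on the fixed prior hyperparameters, but on nothing else. We take $n,M\ge2$.

For $s>0$, let $\underline s=\lceil s\rceil-1$. The Hölder class $\mathcal H(s,L)$ consists of the functions on $[0,1]$ with $\|f^{(a)}\|_\infty\le L$ for $1\le a\le\underline s$ and
$$|f^{(\underline s)}(t)-f^{(\underline s)}(t')|\le L|t-t'|^{s-\underline s}.$$
In particular, $\mathcal H(1,L)$ is the class of $L$-Lipschitz functions.

### 2.2 The Dynamic Latent Space Model

Index the observations by $e=(i,j,m)$, with $1\le i\le j\le n$ and $1\le m\le M$, and extend all arrays symmetrically in $(i,j)$. Given times $t_m\in[0,1]$ and nonrandom covariates $x_e\in\mathbb R^p$, the edges $y_e$ are independent Bernoulli variables with log-odds
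$$\theta_e=\beta(t_m)^\top x_e+u_i(t_m)^\top u_j(t_m).\tag{1}$$
The negative log-likelihood of one edge is $l_e(\theta)=\psi(\theta)-y_e\theta$, where $\psi(\theta)=\log(1+\exp\theta)$.

### 2.3 B-Spline Expansions

Fix an integer $r\ge1$. Let $b(t)\in\mathbb R^\ell$ be the B-spline basis of a fixed degree at least $r$, on equally spaced knots that extend beyond $[0,1]$. The fitted functions are $u_{ih}(t)=w_{ih}^\top b(t)$ for $h\le d$ and $\beta_a(t)=w_a^\top b(t)$ for $a\le p$.

## 3 Prior Specification

Let $D$ be the matrix of $r$-th differences, and let $E_r$ be the projection onto the first $r$ coordinates of $\mathbb R^\ell$. Put
$$\Omega(\sigma^2)=D^\top D/\sigma^2+E_r/\tau^2 .$$
Given the variance parameters, the basis coefficients are independent, with
$$w_{ih}\sim N\{0,\gamma_h^{-1}\Omega(\sigma_i^2)^{-1}\},\qquad w_a\sim N\{0,\Omega(\sigma_{\beta_a}^2)^{-1}\}.$$
The constant $\tau$ may differ between the two groups. The transition variances are independent $\mathrm{Gamma}(c_\sigma/2,d_\sigma/2)$ variables. We consider three versions of the resulting prior $\pi$.

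- **(P1)** $\gamma_h=\nu_1\cdots\nu_h$, where $\nu_1\sim\mathrm{Gamma}(a_1,1)$ and $\nu_h\sim\mathrm{Gamma}(a_2,1)$ for $h\ge2$, independently (Bhattacharya and Dunson, 2011).
- **(P2)** $\gamma_h=1$ for all $h$.
- **(P3)** As in (P1), but each coordinate has its own transition variance $\sigma_{ih}^2$.

With $r=1$, (P1) is the prior analyzed by Loyal (2024). Version (P2) switches off the shrinkage across dimensions, which is natural when $d$ is known. Version (P3) keeps that shrinkage and equals (P1) when $d=1$. Higher-order walks for latent positions also appear in Loyal (2025).

## 4 Variational Inference

### 4.1 The $\alpha$-Variational Posterior

Let $\mathcal Q$ be the family of distributions under which all coefficient vectors, transition variances and $\nu_h$ are independent. Let $\mathcal Q_G$ be the subfamily in which the coefficient vectors are Gaussian, as they are in the algorithm of Loyal (2024). For fixed $\alpha\in(0,1)$, the negative evidence lower bound is
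$$F(q)=\alpha\sum_e\Lambda_e(q)+D_{KL}(q\,\|\,\pi).$$
Without augmentation, $\Lambda_e(q)=\mathbb E_q l_e(\theta_e)$. With Pólya-gamma augmentation (Polson et al., 2013; Loyal, 2024), optimizing out the local factors gives instead
$$\Lambda_e(q)=(\tfrac12-y_e)\mathbb E_q\theta_e+\log\Big\{2\cosh\Big(\tfrac12\sqrt{\mathbb E_q\theta_e^2}\Big)\Big\}.\tag{2}$$
This follows from $\mathbb E\exp(-\omega z^2/2)=\cosh^{-\alpha}(z/2)$ for $\omega\sim\mathrm{PG}(\alpha,0)$. Expression (2) is also the Jaakkola–Jordan bound (Durante and Rigon, 2019), whose risk in logistic regression was studied by Ghosh et al. (2022).

Our theorems hold for either choice of $\Lambda_e$ and for every $\hat q\in\mathcal Q_G$ with $F(\hat q)\le\inf_{\mathcal Q_G}F+1$. Hats on $\theta$, $u$ and $\beta$ denote means under $\hat q$.

### 4.2 Theoretical Properties

The data follow model (1) with functions $\beta_0$ and $u_{0i}$, where $u_{0i}$ has fixed dimension $d_0$. We write $\theta_{0e}$ for the true log-odds and $U_0(t)$ for the matrix with rows $u_{0i}(t)^\top$. Fix a constant $B\ge8d_0$.

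**Assumption 1.** There are $s_i\in(0,r]$ and $L_i\in[0,B]$, for $0\le i\le n$, such that the coordinates of $\beta_0$ belong to $\mathcal H(s_0,L_0)$ and those of $u_{0i}$ belong to $\mathcal H(s_i,L_i)$. The norms of $\beta_0(t)$, $u_{0i}(t)$ and $x_e$ are at most $B$.

Define the effective numbers of parameters
$$k_i=(NL_i^2)^{\frac1{2s_i+1}}+\log N\quad(i\ge1),\qquad k_0=(nNL_0^2)^{\frac1{2s_0+1}}+\log N,\qquad \bar k=\frac1n\sum_{i=0}^nk_i .$$

**Assumption 2.** The basis dimension satisfies $\max_{0\le i\le n}k_i\le B\ell$ and $\ell\le N^B$.

**Assumption 3.** The times satisfy $t_1=0$, $t_M=1$ and $1/(BM)\le t_{m+1}-t_m\le B/M$.

**Assumption 4.** If the model has an intercept, write $x_e=(1,x_e')$ and $\tilde U_0=[\mathbf 1,U_0]$. Otherwise, put $x_e'=x_e$ and $\tilde U_0=U_0$. For every $m$, every vector $z$, and every matrix $Z$ of rank at most $2d_0+1$,
$$\sigma_{\min}^2\{\tilde U_0(t_m)\}\ge n/B,\qquad\sum_{i,j}(z^\top x'_{ijm}-Z_{ij})^2\ge n^2\|z\|^2/B.$$

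Assumption 1 lets the smoothness differ from node to node. Assumption 2 allows any sufficiently rich basis of polynomial size, so $\ell$ need not be tuned. Assumption 4 is a version of the singular value and stable rank conditions used by Loyal (2024) to recover the latent functions, extended to allow an intercept. Its second part holds when every matrix $(z^\top x'_{ijm})_{ij}$ has squared norm of order $n^2\|z\|^2$ and stable rank at least $2d_0+2$.

Our main result is the following.

**Theorem 1** (Simultaneous error bounds for all nodes and dyads). *Suppose that Assumptions 1–4 hold, that $d=d_0$, and that the prior is (P2) or (P3). There are constants $c_0,C>0$ with the following property. If*
$$\max_{1\le i\le n}k_i+\bar k\le\min(BM,c_0n),\tag{3}$$
*then, with probability at least $1-C/N$,*
$$\frac1M\sum_{m=1}^M\mathbb E_{\hat q}(\theta_{ijm}-\theta_{0ijm})^2\le C\,\frac{k_i+k_j+\bar k}{N}\qquad\text{for all }i,j.\tag{4}$$
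*On the same event, there are $O_1,\dots,O_M\in\mathcal O_d$ such that, for all $i$,*
$$\frac1M\sum_m\mathbb E_{\hat q}\|u_i(t_m)-O_mu_{0i}(t_m)\|^2\le C\frac{k_i+\bar k}N,\qquad\frac1M\sum_m\mathbb E_{\hat q}\|\beta(t_m)-\beta_0(t_m)\|^2\le C\frac{\bar k}N.\tag{5}$$

By Jensen's inequality, the same bounds hold for the variational means. A few erratic nodes therefore affect the bound for the remaining dyads only through their share of $\bar k$. Substituting a common smoothness gives the next statement.

**Corollary 1** (Error bound for the worst dyad). *In the setting of Theorem 1, let $s_i=s$ and $L_i=L$ for $0\le i\le n$. With probability at least $1-C/N$,*
$$\max_{i,j}\frac1M\sum_m(\hat\theta_{ijm}-\theta_{0ijm})^2\lesssim L^{\frac2{2s+1}}N^{-\frac{2s}{2s+1}}+\frac{\log N}N .$$

Here (3) holds, for suitable $B$, whenever $n^{1/(2s)}\lesssim M\ll n^{2s}$. For $r=s=1$, one may take $\ell\asymp(n^2M)^{1/3}$, and the rate is $(L/N)^{2/3}+\log N/N$.

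The proof of Theorem 1 starts from an average bound, which holds much more generally.

**Theorem 2** (Average error bound). *Suppose that Assumptions 1 and 2 hold, with arbitrary observation times. Assume either that $d_0\le d\le B$ and the prior is any of (P1)–(P3), or that $d_0\le d\le n$, $M\le n^B$ and the prior is (P1). With probability at least $1-2\exp(-n\bar k)$,*
$$\frac1{Mn^2}\sum_e\big\{\mathbb E_{\hat q}(\theta_e-\theta_{0e})^2\wedge1\big\}\lesssim\frac{\bar k}N,\qquad D_{KL}(\hat q\,\|\,\pi)\lesssim n\bar k.$$

The constants do not depend on the fitted dimension $d$. The same rate follows for the mean squared error of the fitted edge probabilities. It also follows for $\hat\theta_e$ clipped to any fixed interval that contains the true log-odds.

We next give lower bounds. Write $\kappa_i=1+(NL_i^2)^{1/(2s_i+1)}$.

**Theorem 3** (Minimax lower bounds). *Consider the model without covariates. Suppose that Assumption 3 holds, that $\max_{i\ge1}k_i\le BM$, and that $n$ is large. For an estimator $\check\theta$, let $R_{ij}=M^{-1}\sum_m\{(\check\theta_{ijm}-\theta_{0ijm})^2\wedge1\}$. Then*
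$$\sup\mathbb E R_{ij}\gtrsim\frac{\kappa_i+\kappa_j}N\ \text{ for each }i,j,\qquad\sup\mathbb E\max_{i,j}R_{ij}\gtrsim\frac{\max_i\kappa_i+\log n}N,\qquad\sup\mathbb E\frac1{n^2}\sum_{i,j}R_{ij}\gtrsim\frac{\sum_i\kappa_i}{nN},$$
*where the suprema are over all $U_0$ satisfying Assumptions 1 and 4 with the given $s_i$ and $L_i$.*

When $M$ is polynomial in $n$, the worst-dyad rate of Theorem 1 is therefore exactly minimax, including its logarithmic term. Under the conditions of Theorem 3, the rate in Theorem 2 is minimax up to the additive term $\log N/N$.

Finally, we explain why Theorem 2 uses a capped loss.

**Proposition 1** (Failure of the uncapped bound). *Take (P1) with $r=1$, $c_\sigma=2$ and $d_\sigma=1$. Let $t_M\ge1/2$, and let the only covariate equal one at $e=(1,2,M)$ and zero elsewhere. For all large $\ell$ and every data set, any exact minimizer $q$ of the unaugmented objective over $\mathcal Q$ satisfies $\max_e|\mathbb E_q\theta_e|\gtrsim\sqrt\ell$.*

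This is the estimator in Theorem 1 of Loyal (2024). Take a constant truth, $M=n^5$, and the prescribed $\ell\asymp N^{1/5}$. The mean squared error is then at least of order $n^{1/5}/N$, whereas that theorem asserts $\log N/N$. The last step of its proof compares a Rényi divergence with squared error, and this comparison requires bounded fitted log-odds. In our Theorem 1, their boundedness is proved from Assumption 4.

## 5 Discussion

We have shown that variational P-spline estimators of identifiable dynamic LSMs are accurate for every dyad and adapt to each node's smoothness. Several questions remain.

Theorem 1 needs the true dimension and condition (3). It does not cover (P1) with $d\ge2$, because our replacement argument uses separate variances to offset unequal values of $\gamma_h$. We do not know whether the term $\bar k$ in (4) is necessary when both nodes are much smoother than average. All the results concern dense networks and $\alpha<1$. They apply to near-global optimizers, and we make no claim that stochastic gradient iterations reach one.

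# Supplementary Material

## A Preliminaries

### A.1 Properties of B-Splines and Sobolev Functions

Write $f_w=w^\top b$, $|f|_r=\|f^{(r)}\|_{L_2}$ and $|g|_*=\|g'\|_{H^{r-1}}$, where $H^r$ is the $L_2$ Sobolev space on $[0,1]$. We use the following standard facts, entrywise for vectors and matrices.

**(F1)** B-splines are nonnegative and sum to one. Moreover,
$$\|f_w\|_{L_2}^2\asymp\|w\|^2/\ell,\qquad|f_w|_r^2\asymp\ell^{2r-1}\|Dw\|^2.$$
If $b_a$ is nonzero on a knot interval $I$, then $|w_a-z|\lesssim\sup_I|f_w-z|$ for every real $z$ (Schumaker, 2007, Ch. 4).

**(F2)** There is a linear quasi-interpolant $\Pi$ into the spline space such that $\|\Pi g\|_\infty\lesssim\|g\|_\infty$ and $|\Pi g|_r\lesssim|g|_r$. On each knot interval $I$,
$$\sup_I|g-\Pi g|^2\lesssim\ell^{1-2r}\int_{I^+}(g^{(r)})^2,$$
where $I^+$ is the $C/\ell$-neighborhood of $I$ in $[0,1]$ (Schumaker, 2007, Ch. 6).

**(F3)** For $k\ge1$, we have $\|f\|_\infty^2\lesssim k\|f\|_{L_2}^2+k^{1-2r}|f|_r^2$. Under Assumption 3 with $M\ge r$, we have $\|f\|_\infty^2\lesssim\max_mf(t_m)^2+M^{1-2r}|f|_r^2$. If $f$ is orthogonal to the piecewise polynomials of degree less than $r$ on $J$ equal intervals, then $\|f\|_{L_2}\lesssim J^{-r}|f|_r$. All three follow from Taylor's formula on short intervals.

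**(F4)** If $\|f\|_\infty,\|g\|_\infty\lesssim1$ and $\Phi$ is a fixed smooth map, then
$$\|f'\|_{L_{2r}}^r\lesssim1+|f|_r,\qquad|fg|_r\lesssim|f|_r+|g|_*,\qquad|\Phi(g)|_*\lesssim|g|_*.$$
These are the Gagliardo–Nirenberg inequality and Moser's product and composition inequalities, the last two applied to $g-g(0)$ (Taylor, 2011, Sec. 13.3).

**(F5)** The unit ball of $H^r$ has supremum-norm metric entropy $O(\varepsilon^{-1/r})$ at radius $\varepsilon$ (Birman and Solomyak, 1967).

Given $f\in\mathcal H(s,L)$ with $s\le r$, extend it by its Taylor polynomials at the endpoints. Convolve the extension with a smooth, compactly supported kernel of order $r$ and bandwidth $1/k$. The result $g$ satisfies $\|f-g\|_\infty\lesssim Lk^{-s}$ and $\|g^{(a)}\|_\infty\lesssim Lk^{r-s}$ for $1\le a\le r$. Since $NL_i^2\le k_i^{2s_i+1}$, we obtain uniformly bounded nonrandom functions $g_i$ with
$$\|g_i-u_{0i}\|_\infty^2\lesssim k_i/N,\qquad\max_{1\le a\le r}\|g_i^{(a)}\|_\infty^2\lesssim k_i^{2r+1}/N.\tag{S.1}$$
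There is a corresponding approximation $g_0$ of $\beta_0$, with $nN$ in place of $N$.

### A.2 The Objective and the Variational Family

The function $x\mapsto\log\cosh(\sqrt x/2)$ is concave, with derivative at most $1/8$. Hence both objectives satisfy
$$\mathbb E_ql_e(\theta_e)\le\Lambda_e(q)\le l_e(\mathbb E_q\theta_e)+\mathrm{Var}_q(\theta_e)/8.\tag{S.2}$$

Let $q\in\mathcal Q_G$ and fix a time. Let $v_i$ and $v_0$ be the traces of the covariance matrices of $u_i$ and $\beta$. Then
$$\mathbb E_q\theta_e=x_e^\top\mathbb E_q\beta+(\mathbb E_qu_i)^\top\mathbb E_qu_j+1_{\{i=j\}}v_i,\qquad\mathrm{Var}_q(\theta_e)\lesssim v_i+v_j+v_0.\tag{S.3}$$
The inequality holds whenever $v_i$, $v_j$ and the means of $u_i,u_j$ are bounded, with a constant free of $d$.

Suppose $X$ is a polynomial of degree at most two in Gaussian variables, or the norm of a Gaussian vector. Hypercontractivity gives $\mathbb EX^4\le81(\mathbb EX^2)^2$, so the Paley–Zygmund inequality yields
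$$\mathbb E(X^2\wedge1)\gtrsim(\mathbb EX^2)\wedge1.\tag{S.4}$$

Two elementary facts handle the variance parameters. For $0<\varepsilon\le1$, conditioning a fixed gamma law on $[x,xe^\varepsilon]$ gives a KL divergence from that law of order at most
$$1+x+|\log x|+\log(1/\varepsilon).\tag{S.5}$$
Also, for precision matrices with $e^{-\varepsilon}P\preceq P'\preceq P$,
$$D_{KL}\{q\,\|\,N(0,P'^{-1})\}\le D_{KL}\{q\,\|\,N(0,P^{-1})\}+\ell\varepsilon/2.\tag{S.6}$$

### A.3 Four Lemmas

The following lemmas are proved in Appendix E.

**Lemma S.1.** *Fix $x>0$ and a nonrandom set of indices $e$, over which the sums below run. Each of the following statements holds with probability at least $1-e^{-x}$.*

*(a) Given a nonrandom probability measure $\pi'$ and nonrandom measurable functions $a_e$ on its sample space, every $q$ satisfies*
$$\alpha\,\mathbb E_q\sum\{l_e(\theta_{0e}+a_e)-l_e(\theta_{0e})\}\ge c\,\mathbb E_q\sum(a_e^2\wedge1)-(1-c)D_{KL}(q\,\|\,\pi')-x,$$
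*where $c\in(0,1)$ is a constant.*

*(b) Given nonrandom numbers $a_e$, every real array $(o_e)$ satisfies*
$$\sum\{l_e(\theta_{0e}+o_e+a_e)-l_e(\theta_{0e}+o_e)\}\le\sum(a_e^2+o_e^2)+x.$$

The next lemma shows that a smooth function can be represented at a small KL cost.

**Lemma S.2.** *Let $N'\in\{N,nN\}$ and $\log N\le k\lesssim\ell\wedge N'$. Put $\varsigma_k^2=k^{2r}\ell^{1-2r}/N'$. Suppose that $P\succeq D^\top D/\varsigma_k^2$ and $\lambda_{\min}(P)\ge e^{-Ck}$, and let $\Sigma_P=(P+N'I/\ell)^{-1}$. Then $\sup_tb(t)^\top\Sigma_Pb(t)\lesssim k/N'$ and*
$$2D_{KL}\{N(\mu,\Sigma_P)\,\|\,N(0,P^{-1})\}-\mu^\top P\mu\le\log\det(I+N'P^{-1}/\ell)\lesssim k.$$
*Furthermore, $\varsigma_k^2\lesssim1$ and $\lambda_{\min}\{\Omega(\varsigma_k^2)\}\gtrsim\ell^{-2r}$. If $|f_\mu|_r^2\lesssim k^{2r+1}/N'$, then $\|D\mu\|^2/\varsigma_k^2\lesssim k$.*

Conversely, a concentrated factor with a small KL cost has a smooth mean, whatever its transition variance.

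**Lemma S.3.** *Suppose that Assumption 3 holds, that $\ell$ and $M$ are large, and that $1\le k\lesssim\ell\wedge M$. Let $P=\lambda D^\top D+\lambda'E_r$ with $\lambda,\lambda'>0$. If*
$$D_{KL}\{N(\mu,\Sigma)\,\|\,N(0,P^{-1})\}+n\sum_mb(t_m)^\top\Sigma b(t_m)\lesssim k,$$
*then $|f_\mu|_r^2\lesssim k^{2r+1}/N$, uniformly in $\lambda$ and $\lambda'$.*

The last lemma recovers the latent positions from a capped loss.

**Lemma S.4.** *Suppose that Assumptions 1 and 4 hold, that $d=d_0$, and that $n$ is large. Fix an observation time and $q\in\mathcal Q_G$, and put*
$$\eta^2=n^{-2}\sum_{i,j}\{\mathbb E_q(\theta_{ij}-\theta_{0ij})^2\wedge1\}.$$
*If $\eta$ is below a small constant, then there is $O\in\mathcal O_d$ with*
$$\mathbb E_q\|\beta-\beta_0\|^2+\frac1n\sum_i\{\mathbb E_q\|u_i-Ou_{0i}\|^2\wedge1\}\lesssim\eta^2.$$

## B Proof of Theorem 2

We construct a nonrandom competitor $q^*\in\mathcal Q_G$. If $d\le B$, put $\nu_h^*=1$ for all $h$. Otherwise, choose a constant integer $H$ with $n^H\ge nN\ell^{2r}$. Put $\nu_h^*=n$ for $d_0<h\le d_0+H$, and $\nu_h^*=1$ for all other $h$. In either case, let $\gamma_h^*=\nu_1^*\cdots\nu_h^*$.

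Pad $g_i$ with zeros to $d$ coordinates. Give $w_{ih}$ the Gaussian factor of Lemma S.2 with mean function $\Pi g_{ih}$, $N'=N$ and $P=\gamma_h^*\Omega(\varsigma_{k_i}^2)$. Treat $\beta$ in the same way, using $g_0$, $N'=nN$ and $P=\Omega(\varsigma_{k_0}^2)$.

The mean vanishes whenever $\gamma_h^*\ne1$. By (F1), (F2), (S.1) and Lemma S.2, each coordinate of node $i$ therefore has variance $O(k_i/N)$ and KL divergence $O(k_i)$ from $N(0,P^{-1})$. In the second case, coordinates $h>d_0+H$ satisfy $\lambda_{\min}(P)\gtrsim nN$. For these, the variance is $O\{1/(nN)\}$ and the divergence is at most $N\,\mathrm{tr}(P^{-1})/\ell\lesssim1/n$. In both cases, the sums over all $d$ coordinates are $O(k_i/N)$ and $O(k_i)$.

Let $\varepsilon=1/(\ell n^2)$. Give each transition variance its prior conditioned on the corresponding window $[\varsigma_k^2,\varsigma_k^2e^\varepsilon]$. Give each $\nu_h$, if present, its prior conditioned on $[\nu_h^*e^{-\varepsilon},\nu_h^*]$. By (S.5), these factors cost $O(n\log N)$ in total. By (S.6), the resulting changes in the precision matrices cost at most $(nd+p)(d+1)\ell\varepsilon/2\lesssim n$. Hence $D_{KL}(q^*\|\pi)\lesssim n\bar k$.

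By (F2), (S.1) and Assumption 2, $\|\Pi g_i-u_{0i}\|_\infty^2\lesssim k_i/N$, and similarly for $\beta_0$. With $a_e=\mathbb E_{q^*}\theta_e-\theta_{0e}$, (S.3) gives
$$\sum_e\{a_e^2+\mathrm{Var}_{q^*}(\theta_e)\}\lesssim\sum_e\frac{k_i+k_j+k_0/n}N\lesssim n\bar k.$$
Apply (S.2) and both parts of Lemma S.1 with $x=n\bar k$, taking $\pi'=\pi$ in part (a). We obtain
$$c\Big[\mathbb E_{\hat q}\sum_e\{(\theta_e-\theta_{0e})^2\wedge1\}+D_{KL}(\hat q\|\pi)\Big]-n\bar k\le F(\hat q)-\alpha\sum_el_e(\theta_{0e})\le F(q^*)+1-\alpha\sum_el_e(\theta_{0e})\lesssim n\bar k.$$
Inequality (S.4) completes the proof. ∎

## C Proof of Theorem 1

Put $K_i=k_i+\bar k$. By (3) and Assumption 2, $K_i\lesssim\ell\wedge M$ and $\bar k^2/N\le Bc_0$. Since $\log N\le\bar k\le c_0n$, a small $c_0$ forces $n$, $M$ and $\ell$ to be large. No implicit constant below depends on $c_0$. We work on the event of Theorem 2.

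### C.1 Average Accuracy of the Positions

Let $\bar\gamma_h=\mathbb E_{\hat q}\gamma_h$, so that $\bar\gamma_h=1$ under (P2). Let $\pi_\gamma$ be the prior of one node's coefficients and transition variances given $\gamma$, and let $q_i$ be their variational law. For any $q$ with the same $\nu$-factors as $\hat q$, put $\mathcal D_i(q)=D_{KL}(q_i\|\pi_{\bar\gamma})$. The Gaussian log-density is linear in $\gamma_h$ and $\log\gamma_h$, so
$$D_{KL}(q\|\pi)=\sum_i\mathcal D_i(q)+\frac{n\ell}2\sum_h(\log\bar\gamma_h-\mathbb E_q\log\gamma_h)+D_{KL}(q_\nu\|\pi_\nu)+D_{KL}(q_\beta\|\pi_\beta).\tag{S.7}$$
The last term includes the transition variances of $\beta$. All four terms are nonnegative, and only the first involves the node factors.

For a sequence $O=(O_m)$ of orthogonal matrices, define the score
$$Z_i(O)=n\sum_m\big\{\mathbb E_{\hat q}\|u_i(t_m)-O_mu_{0i}(t_m)\|^2\wedge1\big\}+\mathcal D_i(\hat q).$$
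If $Z_i(O)<n$, none of the caps in this sum is active.

Let $\eta_m$ be the quantity in Lemma S.4 at time $t_m$. Theorem 2 gives $n\sum_m\eta_m^2\lesssim\bar k$, so $\eta_m^2\lesssim c_0$ for every $m$. The lemma then provides a sequence $O'$ with
$$\sum_iZ_i(O')\lesssim n\bar k,\qquad n\sum_m\mathbb E_{\hat q}\|\beta(t_m)-\beta_0(t_m)\|^2\lesssim\bar k.\tag{S.8}$$
This proves the second bound in (5).

### C.2 Smoothness of Typical Fitted Trajectories

Let $\mathcal G=\{j\ge1:Z_j(O')+k_j\le C_1\bar k\}$. By Markov's inequality and Assumption 4, we can fix $C_1$ so that
$$n^{-1}\sum_{j\in\mathcal G}u_{0j}(t_m)u_{0j}(t_m)^\top\succeq I/(2B)\quad\text{for all }m.\tag{S.9}$$
Take $c_0<1/C_1$, so that the caps are inactive on $\mathcal G$.

For $j\in\mathcal G$, let $P_{jh}$ be the $\hat q$-expectation of the prior precision of $w_{jh}$. Gaussian KL divergence is convex in the precision of its second argument, so
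$$D_{KL}\{\hat q(w_{jh})\,\|\,N(0,P_{jh}^{-1})\}\le\mathcal D_j(\hat q)\lesssim\bar k.\tag{S.10}$$
Put $R=\bar k^{2r+1}/N$. Lemma S.3 and (F3) give
$$|\hat u_j|_r^2\lesssim R,\qquad\|\hat u_j\|_\infty^2\lesssim1+M^{1-2r}R\lesssim1\qquad(j\in\mathcal G).\tag{S.11}$$

We also need the following bounds, which are trivial under (P2):
$$\exp(-C\bar k)\le\bar\gamma_h\le C\bar k.\tag{S.12}$$

For the lower bound, take $j\in\mathcal G$. Under $N(0,P_{jh}^{-1})$, the variance of $f_w(0)$ is at least $\{b(0)^\top\mathbf 1\}^2/(\mathbf 1^\top P_{jh}\mathbf 1)=\tau^2/(r\bar\gamma_h)$. Under $\hat q(w_{jh})$, it is at most one. The data processing inequality and (S.10) give $\log\{\tau^2/(r\bar\gamma_h)\}-1\lesssim\bar k$.

For the upper bound, (S.9) provides $j\in\mathcal G$ with $|[O_1'u_{0j}(0)]_h|\ge(2B)^{-1/2}$. Then $|\hat u_{jh}(0)|\ge(4B)^{-1/2}$ for small $c_0$. By Hölder's inequality and (F4), the oscillation of $\hat u_{jh}$ on the first knot interval is of order at most
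$$\{\ell^{1-2r}(1+R)\}^{1/(2r)}\lesssim(\ell^{-1}+\bar k^2/N)^{1/(2r)},$$
which is small. By (F1), the first spline coefficient $\mu_1$ of $\hat u_{jh}$ is bounded away from zero. The divergence in (S.10) is at least $\bar\gamma_h\mu_1^2/(2\tau^2)$, which proves (S.12).

### C.3 A Smooth Rotation and Replacement Trajectories

Let $G=n^{-1}\sum_{j\in\mathcal G}g_jg_j^\top$. By (S.1) and (S.9), $I/(4B)\preceq G(t_m)\preceq CI$ for small $c_0$. Let $\Phi$ be a fixed smooth map that equals matrix inversion on this compact set, and define
$$A'(t)=\Big\{n^{-1}\sum_{j\in\mathcal G}\hat u_j(t)g_j(t)^\top\Big\}\Phi\{G(t)\}.$$
At the observation times,
$$A'(t_m)-O_m'=n^{-1}\sum_{j\in\mathcal G}\{\hat u_j(t_m)-O'_mg_j(t_m)\}g_j(t_m)^\top G(t_m)^{-1}.$$
Together with (S.1), (S.11) and (F4), this shows that for a constant $C_2$,
$$\|A'\|_\infty\le C_2,\qquad|A'|_r^2\le C_2R,\qquad n\sum_m\|A'(t_m)-O_m'\|^2\le C_2\bar k.\tag{S.13}$$

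The set of all pairs satisfying (S.13) is nonrandom. It has a subset $\mathcal N$, with $\log|\mathcal N|\lesssim\bar k$, whose first components approximate all first components within $\sqrt{\bar k/N}$ in supremum norm. To see this, split each function into its Taylor polynomial of degree $r-1$ at zero and a remainder. The remainders have $H^r$ norm $O(\sqrt R)$, so by (F5) their entropy is of order at most $(RN/\bar k)^{1/(2r)}=\bar k$. The polynomials are bounded by $C(1+\sqrt R)$ and contribute $O(\log N)$.

Choose $(A,O)\in\mathcal N$ with $\|A-A'\|_\infty^2\le\bar k/N$. The triangle inequality gives $n\sum_m\|O_m-O_m'\|^2\lesssim\bar k$, and hence
$$\sum_iZ_i(O)\lesssim n\bar k.\tag{S.14}$$

Write $u^*_{im}=O_mu_{0i}(t_m)$, and define the replacement trajectory $\tilde u_i=\Pi(Ag_i)$. It depends on the data only through the choice of an element of $\mathcal N$. We claim that
$$\|\tilde u_i\|_\infty\lesssim1,\qquad|\tilde u_i|_r^2\lesssim K_i^{2r+1}/N,\qquad n\sum_m\|\tilde u_i(t_m)-u_{im}^*\|^2\lesssim K_i.\tag{S.15}$$
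The first two bounds follow from (F2) and (F4). Each knot interval contains $O(1+M/\ell)$ observation times, so (F2) also gives
$$n\sum_m\|(\tilde u_i-Ag_i)(t_m)\|^2\lesssim n(1+M/\ell)\ell^{1-2r}K_i^{2r+1}/N\lesssim K_i.$$
The third bound now follows from (S.1) and (S.13).

### C.4 The Set of Badly Fitted Nodes

Define
$$S=\{i:Z_i(O)>C_*K_i\},\qquad K_S=\sum_{i\in S}K_i.$$
We will choose $C_*$ large and then $c_0<1/C_*$. Implicit constants depend on neither. Suppose, for a contradiction, that $S$ is not empty.

By (S.14), $|S|\lesssim n/C_*$. For $j\notin S$ we have $Z_j(O)<n$, so $\mathbb E_{\hat q}\|u_j(t_m)-u^*_{jm}\|^2<1$ for all $m$. Put
$$\zeta_m^2=\mathbb E_{\hat q}\|\beta(t_m)-\beta_0(t_m)\|^2+\frac1n\sum_{j\notin S}\mathbb E_{\hat q}\|u_j(t_m)-u_{jm}^*\|^2.$$
By (S.8) and (S.14), $n\sum_m\zeta_m^2\lesssim\bar k$. In particular, $\zeta_m^2\lesssim c_0$.

Let $\mathcal E_S$ be the set of observations with at least one endpoint in $S$. Call $e\in\mathcal E_S$ *inner* if both endpoints are in $S$. Otherwise call it *crossing*, and label its endpoints so that $i\in S$ and $j\notin S$. Define the offsets
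$$o_e=\{\hat\beta(t_m)-\beta_0(t_m)\}^\top x_e+1_{\{e\text{ crossing}\}}\,u_{im}^{*\top}\{\hat u_j(t_m)-u^*_{jm}\}.$$
They are bounded, and $\sum_jo_{ijm}^2\lesssim n\zeta_m^2$ for each $i\in S$ and each $m$. Hence $\sum_{\mathcal E_S}o_e^2\lesssim K_S$.

For $q$ that agrees with $\hat q$ outside the node factors in $S$, set
$$F_S(q)=\alpha\sum_{e\in\mathcal E_S}\{\Lambda_e(q)-l_e(\theta_{0e}+o_e)\}+\sum_{i\in S}\mathcal D_i(q).$$
By (S.7), $F-F_S$ is the same for all such $q$. Thus $F_S(\hat q)\le F_S(q)+1$ whenever $q\in\mathcal Q_G$.

We now specify the remaining random events. Cover the range (S.12) by a geometric grid with ratio $e^{1/\ell}$ in each coordinate. This grid has at most $(C\ell\bar k)^d$ points $\gamma^\circ$. The arrays $a_e$ and $\tilde a_e$ defined below are nonrandom once $S$ and an element of $\mathcal N$ are fixed. We apply Lemma S.1 to every nonempty set $S$, every element of $\mathcal N$ and every $\gamma^\circ$, with
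$$x=C(\bar k+|S|\log N)\lesssim K_S.$$
There are at most $n^{|S|}$ sets of each size. For large $C$, all these inequalities therefore hold together with probability $1-O(1/N)$.

Let $\xi_e=y_e-\psi'(\theta_{0e})$. By Hoeffding's inequality, with probability $1-O(1/N)$ we also have
$$\max_{i,m}\Big\|\sum_{j=1}^n\xi_{ijm}u_{0j}(t_m)\Big\|\lesssim\sqrt{n\log N}.\tag{S.16}$$

### C.5 An Upper Bound by Replacement

Define $\tilde q$ by changing the factors of each $i\in S$ as follows. Condition the prior of the transition variance of coordinate $h$ on $[\bar\gamma_h\varsigma_{K_i}^2,\bar\gamma_h\varsigma_{K_i}^2e^{1/\ell}]$. Under (P2), this window is the same for all $h$, as required. Give $w_{ih}$ the factor of Lemma S.2 with $N'=N$, mean function $\tilde u_{ih}$ and
$$P=\bar\gamma_h\Omega(\bar\gamma_h\varsigma_{K_i}^2)=D^\top D/\varsigma_{K_i}^2+\bar\gamma_hE_r/\tau^2.$$
By that lemma, (S.5), (S.6), (S.12) and (S.15), we have $\mathcal D_i(\tilde q)\lesssim K_i$. The trace $\tilde v_{im}$ of the covariance of $u_i(t_m)$ is $O(K_i/N)$.

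Write $\mathbb E_{\tilde q}\theta_e=\theta_{0e}+o_e+\tilde a_e+\tilde c_e$. With $\tilde\delta_{im}=\tilde u_i(t_m)-u_{im}^*$, the last two terms are
$$\begin{aligned}
&\tilde a_e=\tilde\delta_{im}^\top u_{jm}^*,&&\tilde c_e=\tilde\delta_{im}^\top\{\hat u_j(t_m)-u^*_{jm}\}&&\text{for crossing }e,\\
&\tilde a_e=\tilde u_i(t_m)^\top\tilde u_j(t_m)-u_{im}^{*\top}u^*_{jm},&&\tilde c_e=1_{\{i=j\}}\tilde v_{im}&&\text{for inner }e.
\end{aligned}$$
By (S.3), (S.15) and the inequality $2ab\le a^2+b^2$,
$$\sum_{\mathcal E_S}\{\tilde a_e^2+|\tilde c_e|+\mathrm{Var}_{\tilde q}(\theta_e)\}\lesssim n\sum_{i\in S}\sum_m(\|\tilde\delta_{im}\|^2+\zeta_m^2+\tilde v_{im})\lesssim K_S.$$
Now use (S.2), the bound $|l_e'|\le1$ and Lemma S.1(b). They give
$$F_S(\hat q)\le F_S(\tilde q)+1\lesssim K_S.\tag{S.17}$$

### C.6 A Lower Bound by Convexity

By (S.2) and Jensen's inequality, $\Lambda_e(\hat q)$ is at least the expected loss obtained by replacing $\beta$ and every $u_j$, $j\notin S$, by their means. Fix $i\in S$ and $m$, and let $\delta_{im}=u_i(t_m)-u^*_{im}$. After this replacement, the crossing observations of $(i,m)$ contribute $\Psi(\delta_{im})$, where
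$$\Psi(\delta)=\sum_{j\notin S}\big[l_e\{\theta_{0e}+o_e+\delta^\top\hat u_j(t_m)\}-l_e(\theta_{0e}+o_e)\big].$$
This function is convex, and $\Psi(0)=0$. By (S.16),
$$\|\nabla\Psi(0)\|\lesssim\sqrt{n\log N}+|S|+n\zeta_m\lesssim n(\sqrt{c_0}+1/C_*).$$

For large $C_*$ and small $c_0$, Assumption 4 shows that both $\sum_{j\notin S}u_{jm}^*u_{jm}^{*\top}$ and $\sum_{j\notin S}\hat u_j(t_m)\hat u_j(t_m)^\top$ dominate a constant multiple of $nI$. The arguments of $l_e$ are bounded when $\|\delta\|\le1$, so the Hessian of $\Psi$ also dominates a constant multiple of $nI$ there. It follows that $\Psi>0$ on the unit sphere. Convexity then gives
$$\Psi(\delta)\ge\Psi(\bar\delta)\quad\text{for all }\delta,\qquad\text{where }\bar\delta=\delta/\max(1,\|\delta\|).$$
This inequality is what allows us to work without a prior bound on the positions in $S$.

Define $a_e=\bar\delta_{im}^\top u^*_{jm}$ for crossing $e$, and $a_e=u_i(t_m)^\top u_j(t_m)-u_{im}^{*\top}u_{jm}^*$ for inner $e$. These are functions of the coefficients of the nodes in $S$. The crossing $a_e$ are bounded, so
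$$W:=\sum_{\mathcal E_S}(a_e^2\wedge1)\gtrsim n\sum_{i\in S}\sum_m\|\bar\delta_{im}\|^2.\tag{S.18}$$
Because $|\psi'(z+a)-\psi'(z)|\le|a|\wedge1$, we have
$$|l_e(\theta+o+a)-l_e(\theta+o)-l_e(\theta+a)+l_e(\theta)|\le|o|(|a|\wedge1).$$
Use this to remove the offsets, and use $|l_e'|\le1$ to replace $\hat u_j(t_m)$ by $u^*_{jm}$ in $\Psi(\bar\delta_{im})$. By the Cauchy–Schwarz inequality and (S.18), the total error is of order at most
$$\sum_{\mathcal E_S}|o_e|(|a_e|\wedge1)+n\sum_{i\in S}\sum_m\zeta_m\|\bar\delta_{im}\|\lesssim\sqrt{K_SW}.$$
Therefore
$$F_S(\hat q)\ge\alpha\,\mathbb E_{\hat q}\sum_{\mathcal E_S}\{l_e(\theta_{0e}+a_e)-l_e(\theta_{0e})\}+\sum_{i\in S}\mathcal D_i(\hat q)-C\sqrt{K_S\,\mathbb E_{\hat q}W}.$$

Choose a grid point with $e^{-1/\ell}\bar\gamma_h\le\gamma_h^\circ\le\bar\gamma_h$ for all $h$. By (S.6), $D_{KL}(\hat q_i\|\pi_{\gamma^\circ})\le\mathcal D_i(\hat q)+d/2$. Apply Lemma S.1(a) with $\pi'=\pi_{\gamma^\circ}^{\otimes S}$, and absorb the square root by Young's inequality. This gives
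$$F_S(\hat q)\ge\frac c2\Big\{\mathbb E_{\hat q}W+\sum_{i\in S}\mathcal D_i(\hat q)\Big\}-CK_S\ge c'\sum_{i\in S}Z_i(O)-CK_S,$$
where the last step uses (S.18) and (S.4).

Combining this with (S.17) gives $\sum_{i\in S}Z_i(O)\le C_3K_S$, with $C_3$ independent of $C_*$. For $C_*>C_3$, this contradicts the definition of $S$. Hence $S$ is empty, and
$$Z_i(O)\le C_*K_i<n\quad\text{for every }i.$$
All caps are therefore inactive, which proves the first bound in (5). The means and variances at the observation times are bounded, so (S.3) gives
$$\mathbb E_{\hat q}(\theta_e-\theta_{0e})^2\lesssim\mathbb E_{\hat q}\|u_i(t_m)-u^*_{im}\|^2+\mathbb E_{\hat q}\|u_j(t_m)-u^*_{jm}\|^2+\mathbb E_{\hat q}\|\beta(t_m)-\beta_0(t_m)\|^2.$$
Averaging over $m$ proves (4). ∎

## D Proofs of Theorem 3 and Proposition 1

### D.1 Proof of Theorem 3

We use the methods of Assouad and Fano (Tsybakov, 2009, Ch. 2). Split the nodes into $d_0$ groups of nearly equal size. For a node in group $h$, let $u_{0i}(t)$ be $1+f_i(t)$ times the $h$-th unit vector, where $\|f_i\|_\infty\le1/2$. Assumption 4 holds, and within a group $\theta_{0ij}=(1+f_i)(1+f_j)$.

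Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $c_1$ and $c_2$ be small constants. If $c_1(\kappa_i-1)\ge1$, put
$$J_i=\lfloor c_1(\kappa_i-1)\rfloor,\qquad f_i(t)=c_2\sqrt{J_i/N}\sum_{a=1}^{J_i}\omega_{ia}\varphi(J_it-a+1),\qquad\omega_{ia}\in\{-1,1\}.$$
Otherwise, put $J_i=1$ and $f_i=c_2\omega_{i1}/\sqrt N$. In both cases $f_i\in\mathcal H(s_i,L_i)$ and $J_i\asymp\kappa_i$. For small $c_1$, each of the $J_i$ subintervals, and its middle half, contains a number of observation times of order $M/J_i$.

Draw all signs independently and uniformly. Flipping $\omega_{ia}$ changes $O(N/J_i)$ log-odds, each by $O(c_2\sqrt{J_i/N})$. The KL divergence between the two laws is thus at most $1/2$ for small $c_2$.

For any $j$ in the group of $i$, the same flip changes $\theta_{0ijm}$ by an amount of order $\sqrt{J_i/N}$ at order $M/J_i$ times in subinterval $a$. Condition on the other signs and apply the two-point inequality. It shows that this subinterval contributes at least a constant times $1/N$ to the Bayes risk of $R_{ij}$. Summing over $a$ gives Bayes risk at least of order $\kappa_i/N$.

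Any given pair of nodes can be placed in one group, which proves the first bound. Summing over all pairs within groups proves the third.

For the term $\log n$, consider $n$ hypotheses. In the $i$-th, $f_i=c_2\sqrt{\log n/N}$ and all other $f_j$ vanish. Any two hypotheses differ on some diagonal dyad by an amount of order $\sqrt{\log n/N}$ at all times. Their KL divergence is $O(c_2^2\log n)$. Fano's inequality gives the lower bound $\log n/N$, and together with the first bound this proves the second. ∎

### D.2 Proof of Proposition 1

Let $z=u_1(t_M)^\top u_2(t_M)$ and $R=\max(\mathbb E_q\theta_{11M},\mathbb E_q\theta_{22M})$. We may assume that $R$ is finite. The Cauchy–Schwarz inequality gives $\mathbb E_q|z|\le R$. Suppose that $y_{12M}=1$. The other case follows by changing the signs of $z$ and $\beta$.

Let $w$ and $\sigma^2$ be the coefficient vector and transition variance of $\beta$. Put $\lambda=\mathbb E_q\sigma^{-2}$ and $\chi=\mathbb E_q\|Dw\|^2$. The mean-field optimality equations give two facts.

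- The factor $q(w)$ is the Gaussian law with precision $\lambda D^\top D+E_1/\tau^2$, tilted by $\exp[-V\{\beta(t_M)\}]$, where $V(x)=\alpha\,\mathbb E_q\log(1+e^{-x-z})$.
- The factor $q(\sigma^2)$ has density proportional to $x^{-(\ell-1)/2}\exp\{-x/2-\chi/(2x)\}$.

Integration by parts in the second density yields
$$\lambda\chi=\ell-3+\mathbb E_q\sigma^2,\qquad\chi=(\ell-5)\mathbb E_q\sigma^2+\mathbb E_q\sigma^4.$$
Before tilting, $(w_1/\tau,\sqrt\lambda Dw)$ is standard Gaussian. The tilt affects only one direction, so $\lambda\chi\ge\ell-2$. Hence $\mathbb E_q\sigma^2\ge1$, and $\lambda\le(\ell-2)/(\ell-5)\le2$ for $\ell\ge8$.

Since $t_M\ge1/2$, the value $\beta(t_M)$ is a convex combination of coefficients with indices at least $\ell/3$. Its variance $s^2$ before tilting therefore satisfies $s^2\ge(\ell/3-1)/\lambda\gtrsim\ell$.

The function $V$ is nonincreasing, and $V(-x)-V(x)\ge\alpha(x-2R-1)$ for $x>0$. If $2R+1+1/\alpha>s$, then $R\gtrsim\sqrt\ell$ and we are done.

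Otherwise, the density $g$ of $\beta(t_M)$ satisfies $g(x)\ge g(-x)$ for $x>0$, and $g(x)\ge2g(-x)$ for $x\ge s$. It is also stochastically larger than $N(0,s^2)$. Thus
$$\mathbb E_q\beta(t_M)\ge\frac s2\,\mathbb P\{N(0,1)\ge1\}\ge s/13.$$
It follows that $\mathbb E_q\theta_{12M}+R\ge s/13$, which proves the claim. ∎

## E Auxiliary Technical Results

**Proof of Lemma S.1.** Let $\lambda=(1+\alpha)/2$. A direct calculation gives
$$\mathbb E\exp[-\lambda\{l_e(\theta_{0e}+a)-l_e(\theta_{0e})\}]=\exp\{-J(a)\},$$
where $J(a)=\lambda\psi(\theta_{0e}+a)+(1-\lambda)\psi(\theta_{0e})-\psi(\theta_{0e}+\lambda a)$. The derivative $J'(a)=\lambda\{\psi'(\theta_{0e}+a)-\psi'(\theta_{0e}+\lambda a)\}$ has the sign of $a$. Since $\theta_{0e}$ is bounded, $|J'(a)|\gtrsim|a|$ for $|a|\le1$. Hence $J(a)\ge c'(a^2\wedge1)$.

Put $G=c'\sum(a_e^2\wedge1)-\lambda\sum\{l_e(\theta_{0e}+a_e)-l_e(\theta_{0e})\}$. By independence, Fubini's theorem and Markov's inequality, $\int e^Gd\pi'\le e^x$ with probability at least $1-e^{-x}$. On this event, the Donsker–Varadhan inequality gives $\mathbb E_qG\le D_{KL}(q\|\pi')+x$ for all $q$. Multiplying by $\alpha/\lambda<1$ proves (a).

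Since $\psi''\le1/4$, each summand in (b) is at most $-\xi_ea_e+|o_ea_e|/4+a_e^2/8$, where $\xi_e=y_e-\psi'(\theta_{0e})$. Hoeffding's lemma gives $-\sum\xi_ea_e\le\sum a_e^2/8+x$ with probability at least $1-e^{-x}$. ∎

**Proof of Lemma S.2.** By (F1) and (F3),
$$w^\top\Sigma_P^{-1}w\gtrsim N'(k^{-2r}|f_w|_r^2+\|f_w\|_{L_2}^2)\gtrsim N'\|f_w\|_\infty^2/k.$$
The variance bound follows because $b(t)^\top\Sigma_Pb(t)=\sup_wf_w(t)^2/(w^\top\Sigma_P^{-1}w)$. The first KL inequality follows from the Gaussian formula and $\mathrm{tr}(P\Sigma_P)\le\ell$.

For each $J\ge1$, (F1) and (F3) give $w^\top Pw\gtrsim(N'/\ell)(J/k)^{2r}\|w\|^2$ on a subspace of codimension at most $rJ$. By the min-max principle,
$$\log\det(I+N'P^{-1}/\ell)\le r\log(1+N'e^{Ck})+r\sum_{J\ge1}\log\{1+C(k/J)^{2r}\}\lesssim k.$$

Next, $\varsigma_k^2\lesssim k/N'\lesssim1$. Summing differences $r$ times gives $\|w\|\lesssim\ell^r(\|Dw\|+\|E_rw\|)$, which proves the eigenvalue bound. The last claim is (F1). ∎

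**Proof of Lemma S.3.** Let $\Gamma=n\sum_mb(t_m)b(t_m)^\top$. The divergence in the hypothesis equals $\mu^\top P\mu/2+D_{KL}\{N(0,\Sigma)\|N(0,P^{-1})\}$. Applying the Donsker–Varadhan inequality to $-w^\top\Gamma w/2$ gives
$$\log\det(I+P^{-1}\Gamma)\le2D_{KL}\{N(0,\Sigma)\,\|\,N(0,P^{-1})\}+\mathrm{tr}(\Gamma\Sigma)\lesssim k.$$

Choose $J=\lceil ck\rceil$, with $c$ so small that $\ell/J$ and $M/J$ exceed a large constant. Let $T=\lfloor\ell/(J+1)\rfloor$. With $\varphi$ as in Appendix D.1, consider the $J$-dimensional space of vectors
$$w_a=\sum_{j=1}^Jz_j\varphi(a/T-j),\qquad z\in\mathbb R^J.$$
On this space, $E_rw=0$ and $\|Dw\|^2\lesssim T^{1-2r}\|z\|^2$. The spline $f_w$ equals $z_j$ on an interval of length of order $1/J$, and these intervals are disjoint. By Assumption 3, $w^\top\Gamma w\gtrsim N\|z\|^2/J$.

Thus $P^{-1}\Gamma$ has $J$ eigenvalues that are at least a constant times $\rho=N\ell^{2r-1}/(\lambda J^{2r})$. The determinant bound gives $J\log(1+c\rho)\lesssim k$, so $\rho\lesssim1$. Finally, $\lambda\|D\mu\|^2\lesssim k$, and (F1) gives
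$$|f_\mu|_r^2\lesssim\ell^{2r-1}k/\lambda=\rho kJ^{2r}/N\lesssim k^{2r+1}/N.\qquad∎$$

**Proof of Lemma S.4.** In this proof, hats denote means under $q$. Write $\hat\beta-\beta_0=(z_0,z)$, where $z_0$ is the intercept error. If there is no intercept, set $z_0=0$ and $z=\hat\beta-\beta_0$. Put
$$Z=\hat U\hat U^\top+z_0\mathbf 1\mathbf 1^\top,\qquad\Delta_{ij}=Z_{ij}+z^\top x_{ij}'-u_{0i}^\top u_{0j}.$$
By (S.3), $\Delta_{ij}=\mathbb E_q\theta_{ij}-\theta_{0ij}-1_{\{i=j\}}v_i$. For a Gaussian vector, $v_i^2\le d\,\mathrm{Var}_q(\theta_{ii})$. Hence $\sum_{i,j}(\Delta_{ij}^2\wedge1)\lesssim n^2\eta^2$.

*A large bounded submatrix.* Let $T=1+B^2+B\|z\|$, so that $|Z_{ij}|>T$ implies $|\Delta_{ij}|>1$. Call a row of $Z$ good if at most $\eta n$ of its entries exceed $T$ in absolute value. All but $O(\eta n)$ rows are good.

Among the good rows, choose a basis of their span with maximal volume. It has at most $d+1$ elements. By Cramer's rule, every good row is a combination of these with coefficients in $[-1,1]$. Let $\mathcal V$ consist of the good indices $j$ at which all the chosen rows are bounded by $T$. Then $|\mathcal V^c|\lesssim\eta n$, and $|Z_{ij}|\le(d+1)T$ on $\mathcal V\times\mathcal V$. Consequently, $\|\Delta_{\mathcal V\mathcal V}\|\lesssim Tn\eta$.

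*The coefficients.* Apply Assumption 4 to $(U_0U_0^\top-Z)_{\mathcal V\mathcal V}$ padded with zeros, a matrix of rank at most $2d+1$. This gives
$$n^2\|z\|^2\lesssim T^2n^2\eta^2+\eta n^2\|z\|^2.$$
For small $\eta$, it follows that $\|z\|\lesssim\eta$ and $T\lesssim1$. Therefore
$$\|(\hat U\hat U^\top-U_0U_0^\top+z_0\mathbf 1\mathbf 1^\top)_{\mathcal V\mathcal V}\|\lesssim n\eta.$$
If there is an intercept, the $(d+1)$-th singular value of $(U_0U_0^\top-z_0\mathbf 1\mathbf 1^\top)_{\mathcal V\mathcal V}$ is at least $n(|z_0|\wedge1)/(2B)$. Since $\hat U\hat U^\top$ has rank at most $d$, we get $|z_0|\lesssim\eta$.

By independence, $\mathrm{Var}_q(\theta_{ij})\ge x_{ija}^2\mathrm{Var}_q(\beta_a)$ for each coordinate $a$. The covariates are bounded and $\sum_{i,j}x_{ija}^2\gtrsim n^2$, so $\mathrm{Var}_q(\beta_a)\wedge1\lesssim\eta^2$. Altogether, $\mathbb E_q\|\beta-\beta_0\|^2\lesssim\eta^2$.

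*The positions.* Lemma 5.4 of Tu et al. (2016) states that, for matrices $X$ and $Y$ with $d$ columns,
$$\min_{O\in\mathcal O_d}\|X-YO\|^2\le\frac{\|XX^\top-YY^\top\|^2}{2(\sqrt2-1)\sigma_d^2(Y)}.$$
Applied to the rows in $\mathcal V$, it gives $O$ with $\sum_{j\in\mathcal V}\|\hat u_j-Ou_{0j}\|^2\lesssim n\eta^2$. On $\mathcal V$ we also have $\|\hat u_j\|^2=Z_{jj}-z_0\lesssim1$. Thus $\sum_{j\in\mathcal V\setminus\{i\}}\hat u_j\hat u_j^\top\succeq cnI$ for every $i$.

Now fix any node $i$, and let $W_i=\mathbb E_q(u_i-Ou_{0i})(u_i-Ou_{0i})^\top$. For $j\in\mathcal V\setminus\{i\}$,
$$\mathbb E_q(\theta_{ij}-\theta_{0ij}\mid u_i)=(u_i-Ou_{0i})^\top\hat u_j+\rho_{ij},$$
where $\rho_{ij}=(Ou_{0i})^\top(\hat u_j-Ou_{0j})+(\hat\beta-\beta_0)^\top x_{ij}$ satisfies $\sum_{j\in\mathcal V}\rho_{ij}^2\lesssim n\eta^2$. Put $\bar W_i=W_i/\max(1,\mathrm{tr}\,W_i)$. Jensen's inequality and the boundedness of $\hat u_j$ give
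$$\hat u_j^\top\bar W_i\hat u_j\lesssim\{\mathbb E_q(\theta_{ij}-\theta_{0ij})^2\wedge1\}+\rho_{ij}^2.$$
Summing over $j\in\mathcal V\setminus\{i\}$ yields
$$n(\mathrm{tr}\,W_i\wedge1)\lesssim\sum_j\{\mathbb E_q(\theta_{ij}-\theta_{0ij})^2\wedge1\}+n\eta^2.$$
Summing over $i$ completes the proof. ∎
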